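\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\risk}{\mathsf R}
\newcommand{\Inf}{\mathsf I}
\newcommand{\Num}{\mathsf N}
\newcommand{\parity}{\mathrm{par}}
\newcommand{\hs}[1]{\|#1\|_{\rm hs}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LOOO}{\textsc{looo}}

\title{Pair Count Is Not Instability:\\
A Sharp Rank--Penalty Law for Orbit Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decisions of a reader repaired on a transformation audit should not hinge
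on one audited object. We determine how often they can. The repair is ridge
regression with penalty $\lambda\le1$ on $n$ independent orbits. An orbit may
contain any number of pairs with any dependence, provided that its contrast
block has norm at most one and rank at most $s$. Churn measures how often
redrawing one orbit reverses a given decision by a polynomially small margin.
Averaged over $W\le n$ consecutive sample sizes near $n$, the worst-case churn
is
\[
 \min\bigl\{1,\ \lambda^{-1/4}n^{-1/2},\ \sqrt{s/W}\bigr\}
\]
up to logarithmic factors. Penalties well above $n^{-2}$ are therefore stable
at every sample size. For smaller polynomial penalties, the worst-case number
of unstable sample sizes is the orbit rank, up to logarithms. The same law
gives the worst-case mean squared error of leave-one-orbit-out validation. The
main tool is a margin form of the Gotsman--Linial inequality: a degree-$D$
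polynomial in $k$ bits crosses a polynomially small margin with average
sensitivity $O(\sqrt{kD\log k})$, against $O(D\sqrt k)$ without a margin.
\end{abstract}

\section{Introduction}

A transformation audit that finds drift usually ends in a repair, and the
repaired reader then has to be certified. Ahnouch and Elaachak
\citep{ahnouch2026} showed that the unit of evidence in this process is a
semantic object together with its whole orbit. They fit a ridge reader to the
orbit contrasts and gave an exact formula for deleting one orbit. They use the
resulting leave-one-orbit-out (\LOOO) score only as a diagnostic, and certify
on separate objects. To trust the score itself, one must know that a single
orbit rarely changes what the reader decides.

Their beta law shows that this can fail, since risk is violently random near
the interpolation threshold. Orbits make the danger harder to locate. One
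orbit can push many directions toward their thresholds at once. The reader is
also judged on state pairs and clean inputs that the fit never saw, by
thresholded decisions that a tiny change of score can reverse. It is not
evident that any bound holds without a model for the contrasts.

We give the complete answer up to logarithms, in three parts. First, a new
inequality on the Boolean cube shows that a margin reduces the sensitivity of
a degree-$D$ threshold function from order $D$ to order $\sqrt D$
(Theorem~\ref{thm:margin}). Second, the churn $\chi_n$ of the repair satisfies
\[
 \chi_n\lesssim\lambda^{-1/4}n^{-1/2},
 \qquad
 \sum_{N<n\le2N}\chi_n^2\lesssim s
\]
for every law of the orbits, where $\lesssim$ hides logarithms
(Theorems~\ref{thm:penalty} and~\ref{thm:rank}). The penalty caps instability
at each sample size, and the orbit rank caps its total over sample sizes.
Third, star-shaped orbits attain the smaller of the two bounds throughout the
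parameter range (Theorem~\ref{thm:lower}). The worst-case error of \LOOO{}
follows (Theorem~\ref{thm:looo}).

\noindent\textbf{Positioning.}
The passage from stability to leave-one-out accuracy is classical, as is the
distribution-free stability of local rules such as nearest neighbors
\citep{rogers1978,devroye1979}. For ridge regression, norm perturbation bounds
\citep{bousquet2002,celisse2016} need $\lambda\gtrsim1$ in our normalization,
and they lose a factor $1/\gamma$ at margin $\gamma$. We lose only powers of
$\log(1/\gamma)$. Precise results on cross-validation are available under
random-matrix models for the features \citep{patil2021,variance2027}, and the
jackknife is known to fail near the interpolation threshold
\citep{barber2021}. Leave-one-out has mean squared error of order $n^{-1/2}$
for the majority rule \citep{nachum2025}, which agrees with our law at
$\lambda=1$.

The bound $O(D\sqrt k)$ on the average sensitivity of polynomial threshold
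functions was conjectured by Gotsman and Linial \citep{gotsman1994}. Kane
\citep{kane2014} obtained the exponent of $k$, and OpenAI \citep{openai2026}
proved the bound $8D\sqrt k$. Applied to the polynomial in our proof of
Theorem~\ref{thm:penalty}, that bound stops at $\lambda\approx n^{-1}$.
Reaching the true threshold $n^{-2}$ takes the margin form, whose proof starts
from the operator argument of \citep{openai2026}. We also use three standard
devices: Chebyshev approximation of a matrix inverse, spectral approximation
by a random half of the data \citep{tropp2012,cohen2015}, and telescoping of
log-determinants \citep{srinivas2010}.

\section{Stability is about objects, not pairs}
\label{sec:setup}

Let $x_1,x_2,\ldots$ be independent objects with a common law. Object $x_j$
has a block $U_j$ whose columns are its weighted audit contrasts in $\R^d$.
Our only assumption is
\begin{equation}
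 \|U_j\|\le1,\qquad \operatorname{rank}U_j\le s,
 \label{eq:assumption}
\end{equation}
where $\|\cdot\|$ is the operator norm. Thus $s$ is the rank of one orbit. An
orbit with $q$ states has rank at most $q-1$, however many pairs are recorded.
For a deployed reader $a$ with $\|a\|=1$ and a finite set $B$ of objects, the
repair of \citep{ahnouch2026} is
\begin{equation}
 w(B)=\arg\min_{a^\top w=1}\Bigl\{\sum_{j\in B}\|U_j^\top w\|^2
       +\lambda(w-a)^\top G(w-a)\Bigr\}.
 \label{eq:repair}
\end{equation}
The matrix $G$ is fixed. Rescaling it, we take $G\succeq I$ and
$0<\lambda\le1$.

The objective depends on $U_j$ only through $U_jU_j^\top$, so we may assume
that each block has $s$ columns. Choose a matrix $E$ with range $a^\perp$ and
$E^\top GE=I$, so that $\|E\|\le1$. Put $\Phi_j=E^\top U_j$ and
$y_j=U_j^\top a$. Then $w(B)=a-E\beta(B)$, where
\begin{equation}
 \beta(B)=M_B^{-1}\sum_{j\in B}\Phi_jy_j,\qquad
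 M_B=\lambda I+\sum_{j\in B}\Phi_j\Phi_j^\top .
 \label{eq:ridge}
\end{equation}
This is ridge regression on grouped data with $\|\Phi_j\|,\|y_j\|\le1$.
Comparison with $\beta=0$ gives $\|\beta(B)\|^2\le|B|/\lambda$.

Fix $0<\gamma\le1$. A \emph{ramp} is a monotone function
$\varphi:\R\to[0,1]$ with Lipschitz constant at most $1/\gamma$. A \emph{test}
is a map $w\mapsto\varphi(z^\top w)$ with $\varphi$ a ramp and $\|z\|\le1$.
Let $w_n$ be the repair on $x_1,\ldots,x_n$, and let $w_n'$ be the repair
after $x_n$ is redrawn independently. The \emph{churn} is
\begin{equation}
 \chi_n=\sup_{\varphi,z}\ \E\,\bigl|\varphi(z^\top w_n)-\varphi(z^\top w_n')\bigr|.
 \label{eq:churn}
\end{equation}
For every input $z$ and threshold $t$, it bounds the probability that
redrawing one orbit carries the score across the interval $[t,t+\gamma]$. The
parameters enter as follows.
\begin{center}
\small
\begin{tabular}{@{}lll@{}}
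\toprule
quantity & meaning & effect on worst-case churn\\
\midrule
$d$, $m$ & dimension, recorded pairs & none\\
$\gamma$ & decision margin & logarithmic\\
$\lambda$ & penalty, in units of one orbit & caps it at each sample size\\
$s$ & rank of one orbit & caps its total over sample sizes\\
\bottomrule
\end{tabular}
\end{center}
Throughout, $N<n\le2N$ and $L=\log(4sN/(\lambda\gamma))$. The letters $C$ and
$c$ denote positive absolute constants.

\section{The margin inequality}
\label{sec:margin}

Let $\xi$ be uniform on $\{\pm1\}^k$, and let $\xi^i$ be $\xi$ with coordinate
$i$ reversed. For a real function $g$ on the cube, write
$\Inf(g)=\sum_i\E|g(\xi)-g(\xi^i)|$.

\begin{theorem}[Gotsman--Linial inequality with a margin]
\label{thm:margin}
Let $p:\{\pm1\}^k\to\R$ have degree at most $D$, where $D\ge1$, and variance
at most $\sigma^2$. For every ramp $\varphi$,
\begin{equation}
 \Inf(\varphi\circ p)\le C\sqrt{kD\log(2k+\sigma/\gamma)} .
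 \label{eq:margin}
\end{equation}
\end{theorem}

Step 1 below follows \citep{openai2026}, written for an arbitrary weight. The
gain comes from Step 2. Multiplication by $p$ can shift Fourier degree by $D$,
but it typically shifts it by about $\sqrt D$, and a weight bounded from below
lets us use the typical shift.

\begin{proof}
We identify a function on the cube with the operator of multiplication by it,
and write $\hs{A}^2=2^{-k}\tr A^\top A$ and $\parity(\xi)=\prod_i\xi_i$.

\emph{Step 1: sensitivity through a weighted grading.}
Let $f:\{\pm1\}^k\to\{\pm1\}$, and put
$\operatorname{as}(f)=\sum_i\Pp\{f(\xi)\ne f(\xi^i)\}$ and $h=f\cdot\parity$.
Let $\omega$ be any positive function on the cube. Let $P_j$ be the orthogonal
projection onto polynomials of degree at most $j$, and let $Q_j$ be the
orthogonal projection onto $\omega^{1/2}\operatorname{range}(P_j)$, with
$Q_{-1}=0$. Then $\Pi_j=Q_j-Q_{j-1}$ is a projection of rank $\binom kj$. Put
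$\Num=\sum_j(j-k/2)\Pi_j$.

The symmetric operator $\xi_i$ maps $\operatorname{range}(Q_j)$ into
$\operatorname{range}(Q_{j+1})$. Hence $\Pi_{j'}\xi_i\Pi_j=0$ when $|j-j'|>1$.
The contraction $Z=\sum_j\Pi_{j+1}\xi_i\Pi_j$ therefore satisfies
\[
 Z^2=\sum_j\Pi_{j+2}\,\xi_i^2\,\Pi_j=0,\qquad
 \Num\xi_i-\xi_i\Num=Z-Z^\top .
\]
Now $(Z-Z^\top)^\top(Z-Z^\top)=Z^\top Z+ZZ^\top$, and the two summands have
orthogonal ranges. So the commutator has norm at most one. Its entries are
$\Num(\xi,\zeta)(\zeta_i-\xi_i)$. It follows that every off-diagonal entry of
$\Num$ has square at most $1/4$.

Give the ordered pair $(\xi,\zeta)$ the mass $2^{-k}\Num(\xi,\zeta)^2$, and
let $m_r$ be the total mass at Hamming distance $r$. Summing the squared
$\hs{\cdot}$ norms of the $k$ commutators gives $\sum_rrm_r\le k/4$, whereas
$\sum_rm_r=\hs{\Num}^2=k/4$. Hence $\sum_{r\ge2}m_r\le m_0$ and
$m_1\ge k/4-2m_0$.

The pairs with $h(\xi)=h(\zeta)$ have mass $b=\frac14\hs{\Num h+h\Num}^2$.
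They include the diagonal and all edges on which $f$ changes. The remaining
edges therefore have mass at least $m_1-(b-m_0)\ge k/4-2b$. By the entry
bound, their mass is at most $(k-\operatorname{as}(f))/4$. Thus
$\operatorname{as}(f)\le8b$.

Define random variables $J,J'$ by
$\Pp\{J=j,J'=j'\}=\hs{\Pi_jh\Pi_{j'}}^2$. Since $h$ is orthogonal, both are
$\operatorname{Binomial}(k,1/2)$. So $X=J-k/2$ and $Y=k/2-J'$ have the same
law, with mean zero and variance $k/4$, and $4b=\E(X-Y)^2$. The function
$\vartheta(t)=t|t|$ satisfies
\[
 \tfrac12(X-Y)^2\le|\vartheta(X)-\vartheta(Y)|\le|X-Y|(|X|+|Y|),
\]
and $\E\vartheta(X)=\E\vartheta(Y)$. By Cauchy--Schwarz,
$\E(X-Y)^2\le4\E(\vartheta(Y)-\vartheta(X))_+\le4\sqrt k\,\|(Y-X)_+\|_{L^2}$.
Consequently
\begin{equation}
 \operatorname{as}(f)\le8\sqrt k\,\|(k-J-J')_+\|_{L^2}.
 \label{eq:grading}
\end{equation}

\emph{Step 2: the typical shift in degree.}
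Fix $t\in\R$ and $\tau>0$. Apply Step 1 to $f_t=\operatorname{sign}(p-t)$,
with $\operatorname{sign}0=1$, and to $\omega=\max\{|p-t|,\tau\}$. Put
$\tilde p=(p-t)\parity$ and $\pi_t=\Pp\{|p-t|<\tau\}$. Then
$\hs{h-\tilde p/\omega}^2\le\pi_t$. The operator $T_j=\omega^{-1/2}Q_j$
satisfies $T_j=P_jT_j$ and $\|T_j\|\le\tau^{-1/2}$, so
\[
 \hs{Q_j(\tilde p/\omega)Q_{j'}}
 =\hs{T_j^\top P_j\,\tilde p\,P_{j'}T_{j'}}
 \le\tau^{-1}\hs{P_j\,\tilde p\,P_{j'}}.
\]
In the Walsh basis, the entry of $\tilde p$ in row $A$ and column
$(A\triangle S)^c$ is the Fourier coefficient of $p-t$ at $S$. Suppose that
$j+j'=k-u$ with $u\ge1$. This entry survives the two projections only if
$|A\triangle S|-|A|\ge u$. That is impossible for $S=\emptyset$. For other $S$
and uniform $A$, the left side is a sum of $|S|\le D$ independent signs.
Hoeffding's inequality and Parseval's identity give
$\hs{P_j\tilde pP_{j'}}^2\le\sigma^2e^{-u^2/(2D)}$. Since
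$\Pp\{J\le j,J'\le j'\}=\hs{Q_jhQ_{j'}}^2$, a union bound over $j$ yields
\begin{equation}
 \Pp\{J+J'\le k-u\}\le2k\bigl(\sigma^2\tau^{-2}e^{-u^2/(2D)}+\pi_t\bigr).
 \label{eq:shift}
\end{equation}

\emph{Step 3: averaging the threshold.}
Take $\tau=\gamma/k^3$. Let $u$ be the least positive integer with
$\sigma^2\tau^{-2}e^{-u^2/(2D)}\le k^{-3}$, so that
$u\le C\sqrt{D\log(2k+\sigma/\gamma)}$. The measure
$d\nu=|\varphi'(t)|\,dt$ has mass at most one and density at most $1/\gamma$.
Hence $\int\pi_t\,d\nu\le2k^{-3}$. By \eqref{eq:grading}, \eqref{eq:shift} and
Jensen's inequality,
\[
 \Inf(\varphi\circ p)=\int\operatorname{as}(f_t)\,d\nu
 \le8\sqrt k\int\Bigl(u+k\sqrt{2k(k^{-3}+\pi_t)}\Bigr)d\nu
 \le8\sqrt k\,(u+\sqrt6).\qedhere
\]
\end{proof}

A ridge score is a rational function of the data. The next statement covers
such functions at the cost of the fourth root of a condition number.

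\begin{corollary}[Sensitivity of an inverse]
\label{cor:inverse}
Let a symmetric matrix $A$ and vectors $u,v$ have entries of degree at most
two in $\xi\in\{\pm1\}^k$. Suppose that $0\prec A\preceq I$ and
$(u^\top A^{-1}u)(v^\top A^{-1}v)\le\sigma^2$ for all $\xi$. Suppose also that
$A\succeq\theta I$ with probability at least $1-\delta$, where
$0<\theta\le1/2$. Then for every constant $g_0$ and every ramp $\varphi$, the
function $g=g_0+u^\top A^{-1}v$ satisfies
\[
 \Inf(\varphi\circ g)\le C\theta^{-1/4}\sqrt k\,\log(2k+\sigma/\gamma)+2k\delta .
\]
\end{corollary}
\begin{proof}
Let $\mathcal T_D$ be the Chebyshev polynomial of degree
$D=\lceil\theta^{-1/2}\log(2+2k\sigma/\gamma)\rceil$, and put
\[
 r(t)=\mathcal T_D\Bigl(\frac{1+\theta-2t}{1-\theta}\Bigr)\Big/
      \mathcal T_D\Bigl(\frac{1+\theta}{1-\theta}\Bigr).
\]
Then $r(0)=1$, $|r|\le1$ on $[0,1]$, and $|r|\le2e^{-D\sqrt\theta}$ on
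$[\theta,1]$. So $p=g_0+u^\top A^{-1}(I-r(A))v$ is a polynomial of degree at
most $2D+2$ in $\xi$. It satisfies $|p-g_0|\le2\sigma$ everywhere, and
$|p-g|\le\gamma/k$ wherever $A\succeq\theta I$. Thus
$\E|\varphi(g)-\varphi(p)|\le\delta+1/k$, and
$\Inf(\varphi\circ g)\le\Inf(\varphi\circ p)+2k\delta+2$. Apply
Theorem~\ref{thm:margin}.
\end{proof}

\section{The rank--penalty law}
\label{sec:law}

To place the audit on a cube, give each of $n$ \emph{slots} two independent
candidate objects $x_i^+,x_i^-$. Let $\xi$ be uniform on $\{\pm1\}^n$ and
independent of the candidates. The selected sample is
$S(\xi)=\{x_i^{\xi_i}\}_{i\le n}$. Fix a test, and put
\[
 g(\xi)=z^\top w(S(\xi)),\qquad
 \Delta_i=|\varphi(g(\xi))-\varphi(g(\xi^i))|.
\]
Each $\E\Delta_i$ equals the expectation in \eqref{eq:churn}. Set
$\mu=\lceil32\log(4n^2s)\rceil$, so that $\mu\le CL$.

\begin{lemma}[Random selection]
\label{lem:select}
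Let $A_i^\pm$, for at most $n$ indices $i$, be positive semidefinite matrices
of norm at most one and rank at most $s$, with sum $A_{\rm all}$. Suppose that
each index independently selects at most one of its two matrices, each with
probability at least $1/4$. With probability at least $1-1/(2n)$, the sum
$A_{\rm sel}$ of the selected matrices satisfies
$A_{\rm all}\preceq8(A_{\rm sel}+\mu I)$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff inequality \citep{tropp2012}. It says that a sum of
independent positive semidefinite $q\times q$ matrices of norm at most $R$,
with mean $\succeq bI$, fails to be $\succeq(b/2)I$ with probability at most
$qe^{-b/(8R)}$. Work on the range of $A_{\rm all}$, where $q\le2ns$, and
conjugate $A_{\rm sel}+\mu I$ by $(A_{\rm all}+\mu I)^{-1/2}$. Treat $\mu I$
as $\mu$ deterministic summands. Then $R=1/\mu$ and $b=1/4$, so the failure
probability is at most $2ns\,e^{-\mu/32}\le1/(2n)$.
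\end{proof}

\begin{theorem}[The penalty caps churn at each sample size]
\label{thm:penalty}
Under \eqref{eq:assumption},
\begin{equation}
 \chi_n\le CL^{5/4}\,\lambda^{-1/4}n^{-1/2}.
 \label{eq:penalty}
\end{equation}
\end{theorem}
\begin{proof}
Condition on the candidates, and let $H$ be the matrix $M_B$ of
\eqref{eq:ridge} formed from all $2n$ of them. Then
$g=z^\top a+u^\top A^{-1}v$, where
\[
 A=H^{-1/2}M_{S(\xi)}H^{-1/2},\quad u=-H^{-1/2}E^\top z,\quad
 v=H^{-1/2}\sum_{x\in S(\xi)}\Phi_xy_x .
\]
These are affine in $\xi$. We have $0\prec A\preceq I$,
$u^\top A^{-1}u\le1/\lambda$ and
$v^\top A^{-1}v\le\sum_{x\in S(\xi)}\|y_x\|^2\le n$. By
Lemma~\ref{lem:select} for the matrices $\Phi_x\Phi_x^\top$, we have
$H\preceq(9\mu/\lambda)M_{S(\xi)}$ with probability at least $1-1/(2n)$. Apply
Corollary~\ref{cor:inverse} with $\theta=\lambda/(9\mu)$, divide by $n$, and
average over the candidates.
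\end{proof}

Below $\lambda=n^{-2}$ this condition number is too large to be useful. We
then look for groups of slots on which a different linear system is well
conditioned, whatever the penalty.

For fixed candidates, introduce auxiliary Gaussian vectors
$Y_x=\Phi_x^\top\Theta+\varepsilon_x$, where
$\Theta\sim\mathcal N(0,I/\lambda)$ and the
$\varepsilon_x\sim\mathcal N(0,I_s)$ are independent. For disjoint sets $T,B$
of candidates,
\begin{equation}
 \Sigma(T\mid B):=\operatorname{Cov}(Y_T\mid Y_B)=I+\Phi_T^\top M_B^{-1}\Phi_T,
 \label{eq:cov}
\end{equation}
where $\Phi_T$ concatenates the blocks of $T$. The quantity
$\psi(x\mid B)=\log\det\Sigma(x\mid B)$ decreases as $B$ grows. It lies in
$[0,s\log(1+1/\lambda)]$, which is how the rank enters.

For $k\le N$, let $B_k$ consist of the selected candidates of slots
$k+1,\ldots,n$. Let $\bar B_k$ consist of $B_k$ and both candidates of every
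slot $i\le k$. Call a slot $i\le k$ \emph{$k$-light} if
\begin{equation}
 \sum_{x\in\{x_i^+,x_i^-\}}
 \bigl[\psi(x\mid B_k)-\psi(x\mid\bar B_k\setminus x)\bigr]\le1 .
 \label{eq:light}
\end{equation}
This says that the first $k$ slots add little information about either
candidate of slot $i$. The condition does not involve $\xi_1,\ldots,\xi_k$.

\begin{lemma}[Light slots are rarely pivotal]
\label{lem:light}
Condition on the candidates and on $\xi_{k+1},\ldots,\xi_n$. Every fixed set
$\mathcal C$ of $k$-light slots satisfies
$\E\sum_{i\in\mathcal C}\Delta_i\le CL^{3/2}\sqrt{|\mathcal C|}$.
\end{lemma}
\begin{proof}
Condition also on $\xi_i$ for $i\notin\mathcal C$. Let $B$ be the set of
candidates selected outside $\mathcal C$, and let $\mathcal X$ be the set of
all candidates of slots in $\mathcal C$. Then
$B_k\subseteq B\subseteq B\cup\mathcal X\subseteq\bar B_k$. Put
\[
 \tilde Y_x=\Sigma(x\mid B)^{-1/2}Y_x,\qquad
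 \Gamma=\operatorname{Cov}(\tilde Y_{\mathcal X}\mid Y_B),\qquad
 \Omega=\Gamma^{-1}.
\]
The diagonal blocks of $\Gamma$ are identities. The block $\Omega_{xx}$ is the
inverse covariance of $\tilde Y_x$ given $Y_{(B\cup\mathcal X)\setminus x}$.
Its eigenvalues are at least one, and its log-determinant is at most one by
\eqref{eq:light}. Hence $\Omega_{xx}\preceq eI$.

Declare each slot of $\mathcal C$ \emph{free} by an independent fair coin, and
reveal $\xi_i$ for the other slots. This splits $\mathcal X$ into the
candidates $\mathcal F$ of free slots, the kept candidates $\mathcal K$, and
the discarded candidates $\mathcal D$. Each candidate is kept with probability
$1/4$ and discarded with probability $1/4$. Let
$R=\operatorname{Cov}(\tilde Y_{\mathcal F}\mid Y_{B\cup\mathcal K})$. Block
inversion gives
\begin{equation}
 R=\Gamma_{\mathcal{FF}}-\Gamma_{\mathcal{FK}}\Gamma_{\mathcal{KK}}^{-1}\Gamma_{\mathcal{KF}},
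 \qquad
 R^{-1}=\Omega_{\mathcal{FF}}-\Omega_{\mathcal{FD}}\Omega_{\mathcal{DD}}^{-1}\Omega_{\mathcal{DF}} .
 \label{eq:schur}
\end{equation}
So the kept candidates control the top of the spectrum of $R$, and the
discarded candidates control the bottom.

To quantify this, write $\Gamma=V^\top V$ with column blocks $V_x$. Let $\Pi$
project onto the orthogonal complement of the range of $V_{\mathcal K}$. Then
$R=V_{\mathcal F}^\top\Pi V_{\mathcal F}$. On the event of
Lemma~\ref{lem:select} for the matrices $V_xV_x^\top$,
\[
 \|R\|\le\|\Pi VV^\top\Pi\|
 \le8\|\Pi(V_{\mathcal K}V_{\mathcal K}^\top+\mu I)\Pi\|\le8\mu .
\]
The same argument for $\Omega/e$ and $\mathcal D$ gives $\|R^{-1}\|\le8e\mu$.
Both bounds hold with probability at least $1-1/n$.

Suppose that they hold. Put $B'=B\cup\mathcal K$, and let
$T\subset\mathcal F$ be the candidates selected by the free signs. Woodbury's
identity gives
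\[
 \beta(B'\cup T)=\beta(B')+M_{B'}^{-1}\Phi_T\,\Sigma(T\mid B')^{-1}
                 \bigl(y_T-\Phi_T^\top\beta(B')\bigr).
\]
Thus $g=z^\top w(B')+u_T^\top R_{TT}^{-1}v_T$, where
\[
 u_x=-\Sigma(x\mid B)^{-1/2}\Phi_x^\top M_{B'}^{-1}E^\top z,\qquad
 v_x=\Sigma(x\mid B)^{-1/2}\bigl(y_x-\Phi_x^\top\beta(B')\bigr).
\]
Here $\|u_x\|\le1/\lambda$ and $\|v_x\|\le1+\sqrt{n/\lambda}$. When indexed by
the free slots, $u_T$, $v_T$ and $R_{TT}$ have degree at most two in the free
signs. For every choice of these signs, the spectrum of $R_{TT}$ lies in
$[1/(8e\mu),8\mu]$.

Apply Corollary~\ref{cor:inverse} to the matrix $R_{TT}/(8\mu)$ and the
vectors $u_T/(8\mu)$ and $v_T$, with $\theta=1/(64e\mu^2)$ and $\delta=0$. Its
logarithmic factor is at most $CL$. So the free slots contribute at most
$CL^{3/2}\sqrt{|\mathcal C|}$ in conditional expectation. The exceptional
event contributes at most $|\mathcal C|/n\le\sqrt{|\mathcal C|}$. Finally, the
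coins are independent of $\xi$, so the expected sum over $\mathcal C$ is twice
the expected sum over the free slots.
\end{proof}

\begin{theorem}[The rank caps total churn]
\label{thm:rank}
Under \eqref{eq:assumption},
\begin{equation}
 \sum_{N<n\le2N}\chi_n^2\le CL^6\,s .
 \label{eq:rank}
\end{equation}
\end{theorem}
\begin{proof}
Let $\Psi(j)=\E\psi(x\mid B)$ for a set $B$ of $j$ independent objects and a
fresh object $x$. This sequence is nonincreasing and lies in $[0,sL]$. Put
$\delta_{n,k}=\Psi(n-k)-\Psi(n+k-1)$. The left side of \eqref{eq:light} is
nonnegative with mean $2\delta_{n,k}$. So a given slot fails to be $k$-light
with probability at most $2\delta_{n,k}$.

Let $k$ run over the powers of two up to $N$, and let $k_*$ be the largest.
For $k<k_*$, let $\mathcal C_k$ be the set of slots $i\le k$ that are
$k$-light but not $2k$-light. Let $\mathcal C_{k_*}$ be the set of all
$k_*$-light slots. Either slot $1$ is not $1$-light, or it lies in some
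$\mathcal C_k$.

The set $\mathcal C_k$ is determined by the candidates and by
$\xi_{k+1},\ldots,\xi_n$. By symmetry among the first $k$ slots,
Lemma~\ref{lem:light} and Jensen's inequality,
\[
 \E\bigl[\Delta_1\mathbf 1\{1\in\mathcal C_k\}\bigr]
 =\frac1k\,\E\sum_{i\in\mathcal C_k}\Delta_i
 \le\frac{CL^{3/2}}k\sqrt{\E|\mathcal C_k|}.
\]
We have $\E|\mathcal C_k|\le2k\delta_{n,2k}$ for $k<k_*$, and
$|\mathcal C_{k_*}|\le k_*$. Slot $1$ fails to be $1$-light with probability
at most $\min\{1,2\delta_{n,1}\}\le\sqrt{2\delta_{n,1}}$. None of these bounds
depends on the test, so
\[
 \chi_n\le CL^{3/2}\Bigl(N^{-1/2}+\sum_k\sqrt{\delta_{n,k}/k}\Bigr).
\]
There are at most $CL$ values of $k$. Hence
$\chi_n^2\le CL^4(1/N+\sum_k\delta_{n,k}/k)$. Each decrement of $\Psi$ occurs
in $\delta_{n,k}$ for fewer than $2k$ values of $n$, so
$\sum_n\delta_{n,k}\le2ksL$. Summing over $n$ and $k$ proves \eqref{eq:rank}.
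\end{proof}

In particular, at most $CL^6s/\epsilon^2$ sample sizes in $(N,2N]$ have churn
above $\epsilon$. For $1\le W\le N$, the two theorems and Cauchy--Schwarz give
\begin{equation}
 \frac1W\sum_{N<n\le N+W}\chi_n\le CL^3\Lambda,\qquad
 \Lambda:=\min\Bigl\{1,\ \frac1{\lambda^{1/4}\sqrt N},\ \sqrt{\frac sW}\Bigr\}.
 \label{eq:law}
\end{equation}

\section{From one threshold to many}
\label{sec:lower}

A regression whose dimension exceeds its sample size by $t$ has churn at least
of order $t^{-1/2}$, as long as the penalty does not smooth the threshold. An
orbit of rank $s$ can carry $s$ such regressions, each with its own threshold.

\begin{theorem}[The law is sharp]
\label{thm:lower}
Let $N$ be sufficiently large, and let $1\le W\le N$, $s\ge1$,
$0<\lambda\le1$ and $\gamma\le N^{-6}$. There is a law of orbits satisfying
\eqref{eq:assumption}, with $G=I$, that has the following property. For every
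$n\in(N,N+W]$, some test equals $0$ at $w_n$ and $1$ at $w_n'$ with
probability at least $c\Lambda$. In particular, $\chi_n\ge c\Lambda$ for all
these $n$.
\end{theorem}
\begin{proof}
\emph{One regression.}
Let $t$ be an integer with $n\sqrt\lambda\le t\le4n$. Let
$X_1,\ldots,X_{n-1},X,X'$ be independent and uniform on the unit sphere of
$\R^{n+t}$. Fit ridge regression with all labels equal to one and penalty
$\kappa=2\lambda$. Let $\beta_0$ be the fit on the first $n-1$ points, with
matrix $M_0=\kappa I+\sum_iX_iX_i^\top$. Let $\beta$ and $\beta'$ be the fits
after adding $X$ and $X'$ respectively. By Sherman--Morrison,
\[
 \beta=\beta_0+\alpha\,\kappa M_0^{-1}X,\qquad
 \alpha=\frac{1-X^\top\beta_0}{\kappa+\rho},\qquad
 \rho=\kappa X^\top M_0^{-1}X .
\]
Let $\Pi$ project onto the orthogonal complement of
$X_1,\ldots,X_{n-1},X'$, which has dimension $t$. Then
$\Pi\beta'=\Pi\beta_0=0$ and $\Pi\beta=\alpha\Pi X$. Also
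$\|\beta\|\le\|\beta_0\|+|\alpha|\sqrt\rho$. Hence
\begin{equation}
 \sin\angle(\beta,\beta')\ge\frac{\|\Pi\beta\|}{\|\beta\|}
 \ge\frac{\|\Pi X\|}{\|\beta_0\|/|\alpha|+\sqrt\rho}.
 \label{eq:angle}
\end{equation}

Let $K$ be the Gram matrix of the first $n-1$ points. Each diagonal entry of
$K^{-1}$ is the reciprocal squared distance from one point to the span of the
others. That squared distance is
$\operatorname{Beta}(\frac{t+2}2,\frac{n-2}2)$, as in the beta law of
\citep{ahnouch2026}, and its reciprocal has mean $(n+t-2)/t$. Therefore
\[
 \E\rho\le\frac{t+1+\kappa\,\E\tr K^{-1}}{n+t}
 \le\frac{2t}n+\frac{\kappa n}t\le\frac{4t}n,
 \qquad\text{and}\qquad\kappa\le\frac{8t}n .
\]
Moreover, $\|\Pi X\|^2$ is $\operatorname{Beta}(t/2,n/2)$, and every unit
linear functional of $X$ has density at most $C\sqrt n$. For suitable
constants, each of the events
\[
 \kappa+\rho\le Ct/n,\qquad \|\Pi X\|^2\ge ct/n,\qquad
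 |1-X^\top\beta_0|\ge c\|\beta_0\|/\sqrt n
\]
thus has probability at least $5/6$. On their intersection, the last
denominator in \eqref{eq:angle} is at most $Ct/\sqrt n$, and the angle is at
least $c/\sqrt t$.

The law of $(\beta,\beta')$ is invariant under a common rotation. So for a
fixed unit vector $v$,
\[
 \Pp\{v^\top\beta<0<v^\top\beta'\}
 =\E\angle(\beta,\beta')/(2\pi)\ge c/\sqrt t .
\]
To insert a margin, note that
$\|\beta'\|\ge\|X'+\sum_iX_i\|/(2n)$. By the density bound, each of the events
$\|X'+\sum_iX_i\|\le n^{-2}$ and $|v^\top\beta'|\le n^{-2}\|\beta'\|$ has
probability at most $Cn^{-3/2}$. For large $n$ we conclude that
\begin{equation}
 \Pp\{v^\top\beta<0,\ v^\top\beta'\ge n^{-5}/2\}\ge c/\sqrt t .
 \label{eq:flip}
\end{equation}

\emph{A star of regressions.}
Put $t_0=\lceil2\Lambda^{-2}\rceil\le2N$ and
$s'=\lceil W/t_0\rceil\le\min\{s,N\}$. For $l\le s'$, let
$d_l=N+(l+1)t_0$. In $\R a\oplus\bigoplus_l\R^{d_l}$, give each object the
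$s'$ contrasts
\[
 \bigl(a/\sqrt{s'}+X^{(l)}\bigr)/\sqrt2,\qquad l\le s',
\]
where the $X^{(l)}$ are independent and uniform on the unit spheres of the
$\R^{d_l}$. These are the edges of a star. Since
$U^\top U=(\mathbf 1\mathbf 1^\top/s'+I)/2$, assumption \eqref{eq:assumption}
holds.

The objective \eqref{eq:repair} separates over $l$. The $l$th component of
$a-w$ is $1/\sqrt{s'}$ times the ridge fit studied above. Given
$n\in(N,N+W]$, take $l=\lceil(n-N)/t_0\rceil$. Then $t=d_l-n$ lies in
$[t_0,2t_0)$, so $n\sqrt\lambda\le t\le4n$ and $t^{-1/2}\ge c\Lambda$. For
large $N$ we also have $n^{-5}/(2\sqrt{s'})\ge N^{-6}\ge\gamma$. Apply
\eqref{eq:flip} in $\R^{d_l}$, with $z=-v$ and
$\varphi(u)=\min\{1,u_+/\gamma\}$.
\end{proof}

For $\lambda\le N^{-2}$ and $W=s\le N$, this gives $s$ consecutive sample
sizes with churn bounded away from zero. With $s=N$, every sample size in
$(N,2N]$ is unstable. The margin is also needed.

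\begin{proposition}[No law without a margin]
\label{prop:margin}
Let $s=1$, $\lambda=1$ and $G=I$. For each large $n$, there are a law of
orbits and a unit vector $z$ for which $z^\top w_n$ and $z^\top w_n'$ have
opposite signs with probability at least $c/\sqrt{\log n}$.
\end{proposition}
\begin{proof}
Let $q=\lfloor n/(3\log n)\rfloor$, take orthonormal vectors
$a=e_0,e_1,\ldots,e_q$, and put $z=e_q$. An object has the single contrast
$(e_{i-1}-\zeta e_i)/\sqrt2$, where $i$ is uniform on $\{1,\ldots,q\}$ and
$\zeta$ is uniform on $[-1,1]$. Let $b_i$ be the sum of the values $\zeta$
drawn with index $i$. The normal equations are tridiagonal and positive
definite. By Cramer's rule, $z^\top w$ is a positive multiple of
$\prod_ib_i$.

The $n-1$ common objects use every index with probability at least $1-1/n$.
At the index of the redrawn object, the sum of their values is a symmetric
unimodal variable with variance $O(\log n)$. So with probability at least
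$c/\sqrt{\log n}$ this sum lies in $(-\frac12,\frac12)$, while the new value
has $|\zeta|>\frac12$. When all this happens, the sign of $z^\top w_n'$ is a
fair coin given $w_n$.
\end{proof}

\section{Leave-one-orbit-out and safe selection}
\label{sec:looo}

Call a loss $\ell(w,x)$ \emph{admissible} if, for each object $x$, it is a
mixture of tests. The tests need not involve the audited edges. One example is
the drift $\frac12\min\{(z^\top w)^2/b,1\}$ with $b\ge4\gamma^2$, averaged
over the contrasts $z$ of all state pairs, scaled so that $\|z\|\le1$. Another
is the clean error, rounded upward by a ramp of width $\gamma$.

Given $n+1$ objects, let $w_{-j}$ be the repair without object $j$, and put
\[
 \widehat\risk=\frac1{n+1}\sum_j\ell(w_{-j},x_j),\qquad
 \risk(w)=\E\,\ell(w,x).
\]
The block-Woodbury formula of \citep{ahnouch2026} computes all the $w_{-j}$
from one fit. The reader to be certified is $w_n=w_{-(n+1)}$. Giving up this
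one object is necessary in general. Even for a constant orbit, a ramp can
separate the fits on $n$ and $n+1$ copies.

\begin{theorem}[Worst-case error of \LOOO]
\label{thm:looo}
Let $\mathcal E_n$ be the supremum of $\E(\widehat\risk-\risk(w_n))^2$ over
admissible losses.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Under \eqref{eq:assumption}, $\mathcal E_n\le1/(2n)+6\chi_n$. Hence the
average of $\mathcal E_n$ over $(N,N+W]$ is at most $CL^3\Lambda$.
\item For the law of Theorem~\ref{thm:lower}, $\mathcal E_n\ge c\Lambda$ for
every $n\in(N,N+W]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is the argument of \citep{rogers1978,devroye1979}. Put
$Z_j=\ell(w_{-j},x_j)-\risk(w_{-j})$. Then $|Z_j|\le1$ and $\E Z_j^2\le1/4$,
and $Z_j$ has mean zero given the other objects. Let $Z_1'$ be $Z_1$ with
$x_2$ redrawn. Then $\E Z_1'Z_2=0$, so
$\E Z_1Z_2\le\E|Z_1-Z_1'|\le2\chi_n$. The average of the $Z_j$ therefore has
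second moment at most $1/(4n)+2\chi_n$. The average of the differences
$\risk(w_{-j})-\risk(w_n)$ has second moment at most $\chi_n$. These two
averages sum to $\widehat\risk-\risk(w_n)$, which gives the first bound. The
second follows from \eqref{eq:law} and $\Lambda\ge N^{-1/2}$.

For (ii), let the loss be the test of Theorem~\ref{thm:lower}. Since
$\widehat\risk$ is symmetric in the objects,
$4\E(\widehat\risk-\risk(w_n))^2\ge\E(\risk(w_{-1})-\risk(w_{-2}))^2\ge c\Lambda$.
\end{proof}

Now take $K$ choices of graph, penalty and utility metric, fixed in advance,
each with orbit rank at most $s$ and penalty at least $\lambda$. Together with
the deployed reader, they have $2K+2$ drift and clean losses. By
Theorem~\ref{thm:looo} and Markov's inequality, all the estimates in step 2
below are accurate to
\[
 \epsilon=\sqrt{(2K+2)\,CL^3\Lambda/\delta}
\]
with probability at least $1-\delta$. On that event, any repair returned has
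lower clipped drift than $a$ and respects the clean-error budget.

\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{3pt}
\textbf{A gate without a validation split}
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item Draw $n$ uniformly from $(N,N+W]$ and use $n+1$ objects. If $\lambda$ is
well above $N^{-2}$, then $W=1$ suffices.
\item Estimate both losses of each repair by \LOOO{}, and both losses of $a$
by sample means.
\item Accept a repair if its estimated drift is more than $2\epsilon$ below
that of $a$, and its estimated increase in clean error is at least $2\epsilon$
inside the budget.
\item Return the fit $w_n$ of an accepted repair, or $a$ if there is none.
\end{enumerate}
\vspace{3pt}\hrule
\end{minipage}
\end{center}

\section{Limitations and conclusion}

The upper and lower bounds differ by powers of $L$, and we have neither
optimized the constants nor run experiments. The gate is consistent, but its
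radius does not compete numerically with that of a validation split. The law
is a worst case over orbits and losses, so particular losses may be estimated
more accurately. The proofs need independent objects, bounded contrasts and a
quadratic objective. Since $L$ contains $\log(1/\lambda)$, they cover very
small penalties but not exact nulling.

Within these limits, two numbers determine how unstable an orbit repair can
be. A penalty well above $n^{-2}$ makes decisions stable at every sample size.
Below that level instability is possible, and the rank of one orbit counts the
sample sizes at which it can occur.

\end{document}
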